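# Rank Collapse in Misspecified Hawkes Least Squares: Sharp Lower Bounds on the Asymptotic Covariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Least squares with $P$ prescribed nonnegative kernels identifies a Hawkes process in closed form. Rong and Nair proved that the estimator is asymptotically Gaussian under misspecification, and left the definiteness of its covariance to be checked in each case. This paper determines how degenerate that covariance can be, for stationary univariate linear Hawkes processes and bounded kernels with finite first moment. Let $\Gamma\in(0,1)$ be the branching ratio. If the $L^1$ kernel error is at most $d(1-\Gamma)$ with $0<d<1$, the normalized covariance of the weights is bounded below by a multiple of $(1-d)^3$, uniformly in $P$. The exponent is optimal for $P\ge3$. The radius $1-\Gamma$ is also optimal: for every process and every $P\ge2$, we construct a basis with $L^1$ error arbitrarily close to $1-\Gamma$, arbitrarily small $L^2$ error, and a covariance of rank one. For any basis, each contrast with zero asymptotic variance converges at the exact rate $1/T$, with a non-Gaussian limit. The rank-one bases can be chosen so that the plug-in confidence ellipsoid has arbitrarily small asymptotic coverage.

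*Keywords:* System Identification, Hawkes Processes, Model Misspecification, Asymptotic Analysis.

## 1. Introduction

Event data from neurons, genomes and financial markets are commonly described by the Hawkes process [1], in which each event raises the future event rate through a Hawkes impulse response (HIR). Expanding the HIR in prescribed causal kernels [2] makes the model linear in its parameters. A continuous-time least-squares (LS) contrast [3,4] can then be minimized in closed form.

A prescribed basis will rarely span the true HIR, so inference must allow for misspecification. Rong and Nair [5] showed that the LS estimator converges to a pseudo-true parameter and satisfies a central limit theorem (CLT) with an explicit covariance $\Sigma_*^\theta$. They proposed this CLT as a foundation for statistical tests, but could only guarantee that $\Sigma_*^\theta$ is positive semidefinite. Two later studies address inference under correct specification. Davis and Kresin [6] treat general estimating equations with compact memory, and obtain a nonsingular LS covariance from a nonsingular Fisher information. Poignard and Potiron [7] develop a Wald test for a discretized LS estimator with exponential kernels. In the general theory of misspecified models, nonsingularity is an assumption [8].

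This leaves three questions. (1) When is $\Sigma_*^\theta$ positive definite? (2) How small can its eigenvalues and its rank be at a given level of misspecification? (3) If it is singular, what replaces the CLT, and do confidence regions remain valid?

We answer these questions for the univariate model and under the assumptions of [5]. For the first, we give an exact rank formula. It shows that exponential and Hawkes-Laguerre bases always have a positive definite covariance.

For the second, we find a sharp transition at $L^1$ kernel error $1-\Gamma$. Below this radius the covariance has full rank and obeys a cubic lower bound, whose exponent cannot be improved when $P\ge3$. Arbitrarily close to the radius, a basis adapted to the process can reduce the rank from $P+1$ to one. Rank one forces the pseudo-true branching ratio to equal one. However, for $P\ge3$ the rank can still fall to three, and no lower, when the pseudo-true branching ratio and background rate are both exactly correct.

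For the third, we show that every fixed contrast converges at exactly one of the rates $T^{-1/2}$ and $T^{-1}$. We also show that a consistent plug-in covariance can give a confidence ellipsoid that almost never covers.

Several ingredients have precedents. Rate-$T$ convergence is familiar from unit-root regression [9], although here the data are stationary. Singular covariances are known to disturb likelihood-ratio and Wald tests [10–12]. The link between zero long-run variance and boundary terms is classical [13]. Our null-space equation is the homogeneous equation of linearized spectral factorization [14], and the cubic bound is related to the $L^2$ estimate for normalized Cauchy transforms [15]. The covariance formula and its martingale representation are due to [5]. To our knowledge, the rank formula, the sharp bounds and the constructions are new.

Section 2 fixes notation, and Section 3 recalls the model and the estimator. Section 4 derives the rank formula. Section 5 gives the cubic bound and the extremal bases. Section 6 treats inference in the singular case. Section 7 works through an exact example, and Section 8 concludes. Longer proofs are in the appendices.

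## 2. Preliminaries

Let $\mathcal K$ be the space of real functions $f\in L^1\cap L^\infty$ that vanish for $t<0$ and satisfy $\int t|f(t)|dt<\infty$. It is closed under products and under convolution $\star$. We write $\|f\|_p$ for the $L^p$ norm, $\langle f,g\rangle$ for the $L^2$ inner product, $\check f(t)=f(-t)$, and $\delta$ for the Dirac mass. The Laplace transform (LT) is $\bar f(s)$, so $\bar f(\jmath\omega)$ is the Fourier transform (FT). Inside frequency integrals we omit the argument $\jmath\omega$. Complex conjugation is denoted by $\dagger$, and convergence in distribution by $\Rightarrow$.

For causal $f,g\in L^2$,
$$\frac1{2\pi}\int\bar f\,\bar g\,d\omega=f\star g(0)=0.\tag{2.1}$$

For $f,g\in\mathcal K$, define the symmetrized correlation
$$f\diamond g(u)=\int_0^\infty[f(t+u)g(t)+f(t)g(t+u)]\,dt,\qquad u\ge0.$$
It belongs to $\mathcal K$, is continuous on $[0,\infty)$, and satisfies $\|f\diamond g\|_2\le2\|f\|_1\|g\|_2$. Its even extension has FT $2\Re(\bar f\bar g^\dagger)$.

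For a counting process $N$, write
$$f\star dN_t=\int_{(-\infty,t)}f(t-u)\,dN_u,\qquad f^-(t)=\int_{(-\infty,0]}f(t-u)\,dN_u\quad(t>0).$$
Convolutions with other random measures also start from $-\infty$.

## 3. Hawkes Modelling and Least Squares

### 3.1 The Hawkes Intensity

**A1. Stationarity and Observation.** $N$ is the stationary Hawkes process with intensity $\lambda_0(t)=c_0+\phi_0\star dN_t$, where $c_0>0$, $0\le\phi_0\in\mathcal K$ and $\Gamma=\|\phi_0\|_1\in(0,1)$. It is observed on $(0,T]$.

Set $\Lambda=c_0/(1-\Gamma)$, $dM_t=dN_t-\lambda_0(t)dt$, $A_0=1-\bar\phi_0$ and $\zeta=\sum_{n\ge0}\phi_0^{\star n}$. Then $\zeta-\delta\in\mathcal K$, and $\zeta$ has mass $1/(1-\Gamma)$. The covariance density of $N$ is [1]
$$C=\Lambda\,\zeta\star\check\zeta=\Lambda\delta+C_{reg},\qquad\bar C=\Lambda/|A_0|^2,$$
where $C_{reg}$ is even and its restriction to $[0,\infty)$ lies in $\mathcal K$. Define
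$$\langle f,g\rangle_C=\operatorname{Cov}[f\star dN_0,\,g\star dN_0]=\frac1{2\pi}\int\bar f\,\bar g^\dagger\,\bar C\,d\omega .$$
Since $1-\Gamma\le|A_0|\le2$ on the imaginary axis,
$$\tfrac14\Lambda\|f\|_2^2\le\|f\|_C^2=\Lambda\|\zeta\star f\|_2^2\le\Lambda(1-\Gamma)^{-2}\|f\|_2^2.\tag{3.1}$$

The process is a Poisson cluster process [16]. Its centres arrive at rate $c_0$, and each event has a Poisson$(\Gamma)$ number of children. In particular, cluster sizes have all moments, and $N$ is mixing [17, Section 12.3].

**Lemma 1. Moment bounds.** *Under A1, let $f,g\in\mathcal K$ and $r\in\mathbb R$.*

*(a) $f\star dN_t$ has all moments, and $f\star dN_t=\Lambda\bar f(0)+(\zeta\star f)\star dM_t$.*

*(b) For a constant $c_1$ depending only on $(c_0,\phi_0)$,*
$$\begin{aligned}\mathrm E[\lambda_0(0)(r+f\star dM_0)^2]&\ge c_0(r^2+\Lambda\|f\|_2^2),\\ \mathrm E[\lambda_0(0)(f\star dM_0)^2]&\le c_1\Lambda\|f\|_2^2.\end{aligned}$$

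*(c) The integrals of $|f|^-(t)$ over $t>0$ against $dt$, $dN_t$ and $(|g|\star dN_t)\,dt$ have finite means.*

### 3.2 The Estimator and its Gaussian Limit

**A2. Prescribed Basis.** The kernels $q_1,\dots,q_P\in\mathcal K$ are nonnegative, have unit mass, and are linearly independent.

A *basis of order $P$* always means such a vector $q$, and $V$ denotes its span. A1–A2 are equivalent to Assumptions A1–A3 of [5] with $\Gamma>0$. Indeed, the linear relations among $1,q_1,\dots,q_P$ that hold on $[0,t]$ form finite-dimensional spaces decreasing to $\{0\}$. The finite-horizon affine independence required in [5] is therefore automatic.

Let $\tilde\chi(t)=\int_{(0,t)}q(t-u)dN_u$ and $\tilde\xi=[\tilde\chi^\top,1]^\top$. The LS estimator of the weights and the background rate is
$$\hat\theta=\begin{bmatrix}\hat\alpha\\ \hat c\end{bmatrix}=G_T^{-1}\frac1T\int_0^T\tilde\xi\,dN,\qquad G_T=\frac1T\int_0^T\tilde\xi\tilde\xi^\top dt .$$
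Write $\hat\chi_T$ and $R_T$ for the empirical mean and covariance of $\tilde\chi$ on $(0,T]$. By [5, Section 5], almost surely $\hat\chi_T\to\Lambda\mathbf 1$, $R_T\to R_*=[\langle q_i,q_j\rangle_C]>0$, $G_T\to G_*>0$, and $\hat\theta\to\theta_*=[\alpha_*^\top,c_*]^\top$. The pseudo-true HIR $\phi_*=\alpha_*^\top q$ is the unique element of $V$ with
$$\langle g,\phi_0-\phi_*\rangle_C=0\quad\text{for all }g\in V.\tag{3.2}$$
Moreover $c_*=\Lambda(1-\Gamma_*)$, where $\Gamma_*=\bar\phi_*(0)$.

Set $\Delta\phi=\phi_0-\phi_*$, $A_*=1-\bar\phi_*$ and $\kappa=(1-\Gamma_*)/(1-\Gamma)$. For $g,\phi\in\mathcal K$, define
$$k_{g,\phi}=a+a\diamond b,\qquad a=\zeta\star g,\quad b=\zeta\star(\phi_0-\phi).$$
Since $1+\bar b=(1-\bar\phi)/A_0$, Parseval's theorem for the even extension gives
$$\|k_{g,\phi}\|_2^2=\frac1\pi\int\big(\Re[\bar a(1+\bar b)^\dagger]\big)^2d\omega=\frac1\pi\int\frac{\big(\Re[\bar g(1-\bar\phi)^\dagger]\big)^2}{|A_0|^4}\,d\omega.\tag{3.3}$$

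Throughout, a vector $y=(x,y_0)\in\mathbb R^P\times\mathbb R$ is paired with the kernel $g=x^\top q$. Define symmetric matrices $\Omega$ and $\Sigma[\phi]$ by
$$\begin{aligned}y^\top\Omega y&=\mathrm E\big[\lambda_0(0)\big(\kappa(y_0+\Lambda\bar g(0))+k_{g,\phi_*}\star dM_0\big)^2\big],\\ x^\top\Sigma[\phi]x&=\mathrm E\big[\lambda_0(0)(k_{g,\phi}\star dM_0)^2\big],\end{aligned}\tag{3.4}$$
and let $\Sigma_*=\Sigma[\phi_*]$.

**Lemma 2. Joint CLT.** *Under A1–A2, $\sqrt T(\hat\theta-\theta_*,\,G_T-G_*)\Rightarrow(Z,\mathcal G)$, a centred Gaussian pair. The covariances of $Z$ and of its weight block $Z_\alpha$ are*
$$\Sigma_*^\theta=G_*^{-1}\Omega G_*^{-1},\qquad\Sigma_*^\alpha=R_*^{-1}\Sigma_*R_*^{-1}.$$
*If the observation window is moved to $(-T,0]$, the convergence holds jointly with any fixed real random variable determined by $N$, and $(Z,\mathcal G)$ is independent of that variable.*

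The statement about $Z$ alone is Main Result IV of [5], whose kernel $h$ satisfies $\zeta\star(x^\top h)=k_{g,\phi_*}$. We need the joint version in Section 6. Both lemmas are proved in Appendix A.

## 4. Rank of the Asymptotic Covariance

### 4.1 Quadrature Kernels

Formula (3.3) singles out the directions in which the variance can vanish.

**Definition 1. Quadrature.** *Let $\phi\in\mathcal K$. We call $g\in\mathcal K$ a quadrature kernel for $\phi$ if $\Re[\bar g(1-\bar\phi)^\dagger]=0$ on the imaginary axis, or equivalently if $g=g\diamond\phi$ a.e. We set*
$$\mathcal Q=\{g\in V:\ g=g\diamond\phi_*\}.$$

**Lemma 3. Quadrature identities.** *Under A1, let $g$ be a quadrature kernel for $\phi$.*

*(a) $g$ has a version continuous on $[0,\infty)$, with $g(0)=2\langle g,\phi\rangle$. Also $\bar g(0)(1-\bar\phi(0))=0$.*

*(b) If $p\in\mathcal K$ and $\|p\|_1<1$, then $\frac1{2\pi}\int\Re\frac{\bar g}{1-\bar p}\,d\omega=\langle g,\phi\rangle$.*

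*(c) $\langle g,\phi_0-\phi\rangle_C=-\Lambda g(0)/2$.*

*Proof.* For (a), evaluate the two forms of the definition at $u=0$ and at $\omega=0$.

For (b), write $\bar g/(1-\bar p)=\bar g+\bar g\,\bar p/(1-\bar p)$. The second term integrates to zero by (2.1). The real part of the first is $\Re(\bar g\bar\phi^\dagger)$, which is integrable with integral $2\pi\langle g,\phi\rangle$.

For (c), use $\bar\phi_0-\bar\phi=(1-\bar\phi)-A_0$ to obtain $\langle g,\phi_0-\phi\rangle_C=-\frac\Lambda{2\pi}\int\Re(\bar g/A_0)\,d\omega$. Then apply (b) with $p=\phi_0$. $\square$

Together with (3.2), the lemma gives
$$g(0)=\langle g,\phi_*\rangle=\bar g(0)(1-\Gamma_*)=0\quad\text{for all }g\in\mathcal Q.\tag{4.1}$$
Conversely, a quadrature kernel with $g(0)=0$ satisfies its normal equation for every true process. This observation drives the constructions in Section 5.

### 4.2 Main Result I: The Rank Formula

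**Theorem 1. Rank formula.** *Assume A1–A2.*

*(a) $\ker\Omega=\{(x,y_0):x^\top q\in\mathcal Q,\ y_0(1-\Gamma_*)=0\}$, and*
$$\operatorname{rank}\Sigma_*^\alpha=P-\dim\mathcal Q,\qquad\operatorname{rank}\Sigma_*^\theta=P-\dim\mathcal Q+\mathbf 1_{\Gamma_*\ne1}.$$

*(b) Always $\operatorname{rank}\Sigma_*^\alpha\ge1$. If $P\ge2$ and $|\Gamma_*|<1$, then $\operatorname{rank}\Sigma_*^\theta\ge3$.*

*(c) $\Sigma_*^\theta>0$ if $A_*$ has no zero in $\Re s\ge0$.*

*(d) $\Sigma_*^\theta>0$ if the LTs of $V$ are all the real strictly proper rational functions with a fixed Hurwitz denominator of degree $P$.*

*Proof.* (a) By Lemma 1(b), $y^\top\Omega y=0$ iff $k_{g,\phi_*}=0$ and $\kappa(y_0+\Lambda\bar g(0))=0$. By (3.3), the first condition means $g\in\mathcal Q$. By (4.1), the second then reduces to $\kappa y_0=0$. Likewise, $x^\top\Sigma_*x=0$ iff $g\in\mathcal Q$.

(b) If $\phi_*=0$, then $\mathcal Q=\{0\}$. Otherwise $\mathcal Q$ is orthogonal to the nonzero element $\phi_*$ of $V$. In both cases $\dim\mathcal Q\le P-1$.

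Suppose equality holds, with $P\ge2$ and $|\Gamma_*|<1$. Then $V=\mathbb R\phi_*\oplus\mathcal Q$, and the elements of $\mathcal Q$ have zero mass by (4.1). Comparing masses shows that $\Gamma_*\neq0$ and that $p:=\Gamma_*q_j$ equals $\phi_*+g$ for some $g\in\mathcal Q$. Since $q_j\ge0$, we have $\|p\|_1<1$. Quadrature gives
$$\Re\frac{\bar g}{1-\bar p}=\frac{\Re[\bar g(A_*-\bar g)^\dagger]}{|1-\bar p|^2}=-\frac{|\bar g|^2}{|1-\bar p|^2}.$$
This integrates to zero by Lemma 3(b) and (4.1), so $g=0$. All the $q_j$ are then equal, contradicting A2.

(c) Here $\Gamma_*\ne1$, and $|A_*|$ is bounded below on $\Re s\ge0$ because it tends to one at infinity. For $g\in\mathcal Q$, the Paley–Wiener theorem shows that $\bar g/A_*$ is the LT of a real causal $f\in L^2$. Its real part vanishes on the imaginary axis, so $f+\check f=0$. Hence $f=0$ and $g=0$.

(d) Let $w$ be the monic denominator. Then $A_*=m/w$, with $m$ monic of degree $P$. If $\Sigma_*^\theta$ is singular, then either $m(0)=0$, or
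$$r(s)m(-s)=-r(-s)m(s)$$
for some nonzero polynomial $r$ of degree below $P$. In both cases $m(s)$ and $m(-s)$ have a nonconstant monic greatest common divisor $e$, which is real and either even or odd.

Write $m=em_1$, and define $g\in V$ by $\bar g=e'm_1/w$. Since $e$ and $e'$ have opposite parity, $\bar gA_*^\dagger=|m_1/w|^2e'e^\dagger$ is purely imaginary on the imaginary axis. Thus $g\in\mathcal Q$. But $g(0)=\lim_{s\to\infty}s\bar g(s)=\deg e\neq0$, contradicting (4.1). $\square$

Part (d) covers bases of distinct exponentials and the Hawkes-Laguerre (Erlang) bases of every order. For these, the definiteness check in [5] is unnecessary. Histogram bases always have $\Sigma_*^\alpha>0$, because a continuous step function that vanishes at the origin is zero.

## 5. Sharp Lower Bounds

In this section, we bound the covariance from below in terms of the misspecification. We then show that this bound and both rank bounds in Theorem 1(b) are sharp.

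### 5.1 Key Lemmas

The constructions choose the pseudo-true HIR first and the basis afterwards. Fix a compact interval $I\subset(0,1/\Gamma)$ with $1$ in its interior.

**Lemma 4. Scalar tuning.** *Under A1, let $u_{\beta,\rho}\in\mathcal K$ be $L^2$-continuous in $\beta\in I$, with $\sup_\beta\|u_{\beta,\rho}\|_2\to0$ as $\rho\to0$. For small $\rho$ there is $\beta=\beta_\rho$, with $\beta_\rho\to1$, such that $\phi=\beta\phi_0+u_{\beta,\rho}$ satisfies $\langle\phi,\phi_0-\phi\rangle_C=0$.*

*Proof.* The inner product is continuous in $\beta$ and converges uniformly to $\beta(1-\beta)\|\phi_0\|_C^2$. This limit changes sign at $1$, its only zero in $I$. $\square$

**Lemma 5. Nonnegative completion.** *Under A1, let $W\subset\mathcal K$ be a finite-dimensional subspace containing $\phi$, with $\langle f,\phi_0-\phi\rangle_C=0$ for all $f\in W$. Suppose $J=C\star(\phi_0-\phi)$ takes each sign on a subset of $(0,\infty)$ of positive measure. Then for every $P>\dim W$ there is a basis of order $P$ with $V\supset W$ and $\phi_*=\phi$.*

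*Proof.* Note that $\langle f,\phi_0-\phi\rangle_C=\int fJ$. Since $J$ takes both signs, there are infinitely many nonzero, nonnegative, disjointly supported $v_i\in\mathcal K$ with $\int v_iJ=0$.

Let $f_1,\dots,f_m$ be linearly independent and span $W$. Adding a suitable nonnegative function to $\sum|f_i|$ gives $w\in\mathcal K$ with $\int wJ=0$. After adding one $v_i$ if necessary, $w\notin W$. Then $w,w+f_1,\dots,w+f_m$ are nonnegative and independent. Adjoin further $v_i$ until there are $P$ independent functions, and normalize their masses. Equation (3.2) holds with $\phi_*=\phi$. $\square$

### 5.2 Main Result II: The Cubic Bound

The eigenvalues of $R_*\Sigma_*^\alpha$ depend on the basis only through $V$, so they are unaffected by the conditioning of the basis. Let $\nu_P(d)$ be the infimum of the smallest such eigenvalue over all bases of order $P$ with
$$\|\Delta\phi\|_1\le d(1-\Gamma).$$

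**Theorem 2. Cubic bound.** *Under A1, for every $0<d<1$,*
$$\nu_P(d)\ge\frac{c_0}4(1-d)^3\quad(P\ge1),\qquad\nu_P(d)\le2c_1(1-d)^3\quad(P\ge3).$$
*In particular, $\Sigma_*^\theta>0$ for every basis with $\|\Delta\phi\|_1<1-\Gamma$.*

*Proof.* The smallest eigenvalue is the minimum of $x^\top\Sigma_*x/x^\top R_*x$. Put $k=k_{g,\phi_*}$ and $a=\zeta\star g$. By (3.1) and Lemma 1(b),
$$c_0\frac{\|k\|_2^2}{\|a\|_2^2}\le\frac{x^\top\Sigma_*x}{x^\top R_*x}\le c_1\frac{\|k\|_2^2}{\|a\|_2^2}.\tag{5.1}$$

Let $b=\zeta\star\Delta\phi$, $U=1+\bar b$ and $X=\Re(\bar aU^\dagger)$. Since $\|b\|_1\le d$, we have $|U|\ge\Re U\ge1-d$ and $\Re(1/U)\ge\frac12$. A Neumann series shows that $\bar a/U$ is the FT of a causal $L^2$ function, so $\int\bar a^2/U\,d\omega=0$ by (2.1).

Apply the identity $\Re(z_1z_2^\dagger)+\Re(z_1z_2)=2\Re z_1\Re z_2$ with $z_1=\bar a$ and $z_2=\bar a/U$, followed by the Cauchy–Schwarz inequality:
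$$\mathcal I:=\int|\bar a|^2\,\Re\frac1U\,d\omega=2\int\Re\bar a\,\frac X{|U|^2}\,d\omega\le2\,\mathcal I^{1/2}\Big(\int\frac{X^2}{|U|^2\,\Re U}\,d\omega\Big)^{1/2}.$$
By (3.3), $\int X^2d\omega=\pi\|k\|_2^2$. Therefore
$$\pi\|a\|_2^2\le\mathcal I\le4\pi(1-d)^{-3}\|k\|_2^2,$$
which proves the lower bound. The last claim follows from Theorem 1(a), since $\Gamma_*\le\Gamma+\|\Delta\phi\|_1<1$. The matching bases are constructed in Appendix B. $\square$

Equivalently, $\Sigma_*^\alpha\ge\frac{c_0}4(1-d)^3R_*^{-1}$. The constants on both sides of Theorem 2 depend on the true process alone.

### 5.3 Main Result III: Rank Collapse

**Theorem 3. Rank collapse.** *Fix any process satisfying A1 and any $\varepsilon>0$.*

*(a) For every $P\ge2$ there is a basis of order $P$ with*
$$\operatorname{rank}\Sigma_*^\theta=1,\qquad\|\Delta\phi\|_1<1-\Gamma+\varepsilon,\qquad\|\Delta\phi\|_2+\|\Delta\phi\|_\infty<\varepsilon.$$

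*(b) For every $P\ge3$ there is a basis of order $P$ with*
$$\operatorname{rank}\Sigma_*^\theta=3,\qquad\Gamma_*=\Gamma,\qquad c_*=c_0,\qquad\|\Delta\phi\|_2+\|\Delta\phi\|_\infty<\varepsilon.$$

The proof is in Appendix B. Both constructions add a long, low tail to $\phi_0$, chosen so that $1-\bar\phi$ has a large even or odd polynomial factor. Replacing that factor by polynomials of the opposite parity produces many quadrature kernels. Their normal equations hold automatically by Lemma 3(c).

Part (a) shows that the radius $1-\Gamma$ cannot be enlarged. Below it the rank is $P+1$, whereas within any larger radius the Gaussian limit can be supported on a line. Part (b) shows that a small $L^2$ error does not exclude a collapse, even when the branching ratio and the background rate are recovered exactly. By Theorem 1(b), neither rank can be lowered.

**Remark 1. Only One Equation Is Tuned.** These bases depend on the process. However, fix the basis constructed for (a) and its pseudo-true HIR $\phi$. By Lemma 3(c), another process satisfying A1 has the same pseudo-true HIR iff it satisfies the scalar equation $\langle\phi,\phi_0-\phi\rangle_C=0$. Its covariance then has rank one as well. A single equation on the true HIR thus removes $P$ dimensions from the Gaussian limit.

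## 6. Inference with a Singular Covariance

### 6.1 Main Result IV: The Exact Rate

Define the score
$$S_T(\theta)=\int_0^T\tilde\xi\,(dN-\tilde\xi^\top\theta\,dt)=TG_T(\hat\theta-\theta).$$
In a null direction of $\Omega$, the score reduces to a term at the end of the record. Its limit will be
$$D_y=\int_0^\infty\big[y_0\phi_*^-(t)+c_*g^-(t)+g^-(t)\phi_*^-(t)\big]dt,$$
which converges absolutely by Lemma 1(c).

**Theorem 4. Rate dichotomy.** *Under A1–A2, let $0\ne\ell\in\mathbb R^{P+1}$. Either $\sqrt T\,\ell^\top(\hat\theta-\theta_*)$ has a nondegenerate Gaussian limit, or, with $y=G_*^{-1}\ell$,*
$$T\,\ell^\top(\hat\theta-\theta_*)\Rightarrow D_y-y^\top\mathcal GZ,$$
*where $D_y$ is independent of $(Z,\mathcal G)$. The latter limit is neither constant nor Gaussian.*

*Proof.* Suppose $\ell^\top\Sigma_*^\theta\ell=0$, so that $y\in\ker\Omega$. Let $t_1<\dots<t_n$ be the observed events, and put $f_{[T]}(t)=\sum_if(t-t_i)$. In $y^\top S_T(\theta_*)$, extend the time integrals that contain a kernel from $(0,T]$ to $(0,\infty)$. This gives
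$$\begin{aligned}y^\top S_T(\theta_*)={}&\sum_{i<j}(g-g\diamond\phi_*)(t_j-t_i)-y_0c_*T\\&+n\big[y_0(1-\Gamma_*)-c_*\bar g(0)-\langle g,\phi_*\rangle\big]\\&+\int_T^\infty\big[y_0\phi_{*[T]}+c_*g_{[T]}+g_{[T]}\phi_{*[T]}\big]dt.\end{aligned}$$
The first two lines vanish almost surely by Theorem 1(a) and (4.1). Null sets of lags do not matter, because pairs of distinct events have intensity $\Lambda^2+C_{reg}$ with respect to Lebesgue measure.

Move the window to $(-T,0]$, which does not change any distribution. Dominated convergence then gives
$$y^\top S_T(\theta_*)\to D_y\quad\text{almost surely}.\tag{6.1}$$
Finally,
$$T\ell^\top(\hat\theta-\theta_*)=y^\top S_T(\theta_*)-y^\top\sqrt T(G_T-G_*)\,\sqrt T(\hat\theta-\theta_*),$$
and Lemma 2 yields the limit. Appendix C shows that its tail is heavier than that of any Gaussian. $\square$

Thus no choice of basis makes a nonzero fixed contrast of the LS estimator converge faster than $1/T$, and no intermediate rate occurs.

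### 6.2 Main Result V: Loss of Coverage

The explicit covariance formula suggests replacing $\phi_*$ by $\hat\phi=\hat\alpha^\top q$. Consider
$$\hat\Sigma_T=R_T^{-1}\Sigma[\hat\phi]R_T^{-1}.$$
Here $\Sigma[\cdot]$ is the deterministic map in (3.4), so its other ingredients are treated as known exactly. This map is continuous on $V$, and hence $\hat\Sigma_T\to\Sigma_*^\alpha$ almost surely.

For a critical value $\varkappa>0$, the Wald ellipsoid is
$$\mathcal E_T=\{\alpha:\ T\,(x^\top(\hat\alpha-\alpha))^2\le\varkappa\,x^\top\hat\Sigma_Tx\ \text{ for all }x\in\mathbb R^P\}.$$
This form does not require $\hat\Sigma_T$ to be invertible. When $\Sigma_*^\alpha>0$, the coverage tends to the nominal value $\Pr[\chi_P^2\le\varkappa]$.

**Theorem 5. Loss of coverage.** *For every process satisfying A1, every $P\ge2$, and all $\varkappa,\varepsilon>0$, the basis in Theorem 3(a) can be chosen so that*
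$$\limsup_{T\to\infty}\Pr[\alpha_*\in\mathcal E_T]<\varepsilon.$$

The proof is in Appendix C. The short axes of $\mathcal E_T$ have length $O_p(1/T)$, so they are no larger in order than the boundary term (6.1) divided by $T$. The covariance formula does not account for that term, and a long tail makes it arbitrarily large. Both the process and the basis are fixed as $T\to\infty$. The theorem concerns this plug-in covariance, and makes no claim about lag-window or regularized estimators.

## 7. A Worked Example

Rank collapse already occurs for an exponential Hawkes process and two elementary kernels. Take
$$q_1(t)=\tfrac15(3-2t)^2e^{-t},\qquad q_2(t)=\tfrac12t^2e^{-t},$$
and set $\phi=\frac53q_1-\frac23q_2=(t-1)(t-3)e^{-t}$. Then
$$1-\bar\phi(s)=\frac{s(s^2+1)}{(s+1)^3},\qquad\bar q_2(s)=\frac1{(s+1)^3}.$$
So $q_2$ is a quadrature kernel for $\phi$ with $q_2(0)=0$, and its normal equation holds for every true process.

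Now let $\phi_0(t)=(\beta-\gamma)e^{-\beta t}$ with $0<\gamma<\beta$. Then $C_{reg}(t)=\Lambda\frac{\beta^2-\gamma^2}{2\gamma}e^{-\gamma|t|}$. Direct integration gives $\|\phi\|_2^2=\frac74$ and $(\phi-\phi\diamond\phi)(t)=\frac12(-1+3t-t^2)e^{-t}$. Since $C\star\phi_0=C_{reg}$ on $t>0$,
$$\begin{aligned}\langle\phi,\phi_0-\phi\rangle_C&=\int_0^\infty(\phi-\phi\diamond\phi)\,C_{reg}\,dt-\Lambda\|\phi\|_2^2\\&=\frac\Lambda4\Big[\frac{(\beta^2-\gamma^2)(1-\gamma)}{(1+\gamma)^3}-7\Big].\end{aligned}$$

For every $\gamma\in(0,1)$, exactly one $\beta>\gamma$ makes this zero. One solution is $\gamma=\frac12$, $\beta=\frac12\sqrt{190}$, which has $\Gamma\approx0.927$. Along the whole curve, and for every $c_0$, we have $\theta_*=[\frac53,-\frac23,0]^\top$, and the $3\times3$ matrix $\Sigma_*^\theta$ has rank one.

Both kernels lie in the span of the third-order Erlang basis. By Theorem 1(d), using that full basis restores positive definiteness.

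## 8. Conclusions and Future Work

For univariate Hawkes LS under A1–A2, the rank of the asymptotic covariance is determined by the quadrature kernels in the model span and by the pseudo-true branching ratio. The covariance is positive definite for exponential and Hawkes-Laguerre bases. It is also positive definite whenever the $L^1$ kernel error is below $1-\Gamma$, where the weights obey a cubic lower bound. For general bases this radius is optimal. Beyond it the rank can be one, and the plug-in Wald ellipsoid can lose almost all of its coverage.

Two directions remain open. One is the corresponding rank theory for Hawkes networks. The other is to construct confidence regions that account for the boundary term and remain valid uniformly near a singular model.

## Appendix A. Proofs for Section 3

*Proof of Lemma 1.* Let $\{\tau_i\}$ be a cluster centred at zero, with size $\mathsf n$. The Poisson cluster representation gives the joint cumulants
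$$\operatorname{cum}\Big(\int f_1dN,\dots,\int f_mdN\Big)=c_0\int\mathrm E\prod_{j=1}^m\sum_if_j(t+\tau_i)\,dt.\tag{A.1}$$
These are finite for $f_j\in L^1\cap L^\infty$.

(a) The moments are finite by (A.1). Since $\lambda_0-\Lambda=\phi_0\star(dN-\Lambda dt)$,
$$f\star dM=(f-f\star\phi_0)\star(dN-\Lambda dt).\tag{A.2}$$
Replacing $f$ by $\zeta\star f$ gives the representation.

(b) The lower bound follows from $\lambda_0\ge c_0$ and the martingale isometry. For the upper bound, put $h=f-f\star\phi_0$, so that $\|h\|_2\le2\|f\|_2$. By (A.2), the expectation equals $\Lambda^2\|f\|_2^2$ plus the joint cumulant of $\phi_0\star dN_0$, $h\star dN_0$ and $h\star dN_0$. By (A.1) and the Cauchy–Schwarz inequality, that cumulant is at most $c_0\|\phi_0\|_\infty\mathrm E[\mathsf n^3]\|h\|_2^2$.

(c) The second factorial moment density $\Lambda^2+C_{reg}$ is bounded, and $g\in L^1\cap L^\infty$. Each mean is therefore at most a constant times $\int_0^\infty\int_t^\infty|f(u)|\,du\,dt=\int u|f(u)|du$. $\square$

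*Proof of Lemma 2.* Fix $y=(x,y_0)$ and any $\theta=(\alpha,c)$. Put $\phi=\alpha^\top q$, $a=\zeta\star g$, $b=\zeta\star(\phi_0-\phi)$, $m=y_0+\Lambda\bar g(0)$ and $e=\Lambda(1-\bar\phi(0))-c$.

**[Stage 1] Stationary score.** By Lemma 1(c), restoring the history before time zero changes the score by $O_p(1)$. Lemma 1(a) then gives
$$y^\top S_T(\theta)=\int_0^T(m+a\star dM_t)\,dM_t+\int_0^TY_t\,dt+O_p(1),$$
where $Y_t=(m+a\star dM_t)(e+b\star dM_t)$ has mean $y^\top G_*(\theta_*-\theta)$.

**[Stage 2] Martingale representation.** Split $(a\star dM_t)(b\star dM_t)$ into its diagonal part $(ab)\star dN_t$ and two ordered double integrals. With $f=ea+mb+\zeta\star(ab)$, this gives
$$Y_t-\mathrm EY_t=\int_{u<t}H(t-u,u)\,dM_u,$$
where
$$H(r,u)=f(r)+\big[a(r)b(r+\cdot)+b(r)a(r+\cdot)\big]\star dM_u .$$
For each $r\geq0$, the process $H(r,\cdot)$ is stationary and predictable. By Lemma 1(b), $H_r:=\mathrm E[\lambda_0(0)H(r,0)^2]^{1/2}$ is at most a constant times $|f(r)|+|a(r)|+|b(r)|$.

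All the integrals converge absolutely by Lemma 1(a), since $|dM|\le dN+\lambda_0dt$. Fubini's theorem therefore gives
$$\int_0^T(Y_t-\mathrm EY_t)\,dt=\int_0^\infty\!\!\int_{-r}^{T-r}H(r,u)\,dM_u\,dr.$$
By the martingale isometry, replacing the inner range by $(0,T]$ causes an $L^2$ error of at most $\int\sqrt{2r}\,H_r\,dr<\infty$. Hence
$$y^\top[S_T(\theta)-TG_*(\theta_*-\theta)]=\int_0^T\big(m+\bar f(0)+k_{g,\phi}\star dM_u\big)\,dM_u+O_p(1).\tag{A.3}$$
At $\theta=\theta_*$ we have $e=0$, and $\langle a,b\rangle=0$ by (3.2). Thus $m+\bar f(0)=m(1+\bar b(0))=\kappa m$.

**[Stage 3] Joint limit.** The martingale in (A.3) has stationary, ergodic, square-integrable unit increments. Every such martingale, divided by $\sqrt T$, converges to a centred Gaussian with the variance of one increment [18]. The Cramér–Wold device gives joint convergence for finitely many $y$ and $\theta$. Since $TG_T\theta=S_T(0)-S_T(\theta)$ and $T(\hat\theta-\theta_*)=G_T^{-1}S_T(\theta_*)$, we obtain the joint CLT and the formula for $\Sigma_*^\theta$. The first block row of $G_*^{-1}$ is $[R_*^{-1},\,-\Lambda R_*^{-1}\mathbf 1]$, which gives $\Sigma_*^\alpha$.

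**[Stage 4] Independence.** We use Eagleson's argument [19]. On the window $(-T,0]$, any linear combination of the scaled statistics equals $X_T+o_p(1)$, where $X_T$ is $T^{-1/2}$ times a martingale integral over $(-T,0]$ with a stationary integrand. For the shift $\vartheta_j$ by a fixed integer $j$, we have $X_T\circ\vartheta_j-X_T\to0$ in $L^2$. So, for bounded $Y=Y(N)$ and fixed $K$,
$$\mathrm E[Ye^{\jmath X_T}]=\mathrm E\Big[\frac1K\sum_{j=1}^K(Y\circ\vartheta_j)\,e^{\jmath X_T}\Big]+o(1).$$
Letting $K\to\infty$ and applying the mean ergodic theorem gives $\mathrm E[Ye^{\jmath X_T}]-\mathrm E[Y]\,\mathrm E[e^{\jmath X_T}]\to0$. $\square$

## Appendix B. Proofs for Section 5

*Proof of the upper bound in Theorem 2.* Fix $0<r<d$ and let $L=1/\rho\to\infty$. Apply Lemma 4 to
$$u=r(1-\Gamma)L^{-1/2}\mathbf 1_{[L,L+\sqrt L]},$$
obtaining $\phi=\beta\phi_0+u$. Put $\Delta=\phi_0-\phi$ and $J=C\star\Delta$. Then $\|\Delta\|_1\le d(1-\Gamma)$ for large $L$. We have $\int\phi J=0$, $\int\phi_0J=\|\Delta\|_C^2>0$ and $\phi\ge\beta\phi_0\ge0$. Hence $J$ takes both signs on $(0,\infty)$.

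Define $f=1$ on $[0,1)$, and $f=(1-r)r^{j-1}$ on $[j,j+1)$ for $j\ge1$. Let $f_L(t)=L^{-1/2}f(t/L)$ and
$$g=f_L-\frac{\langle f_L,\Delta\rangle_C}{\|\Delta\|_C^2}\,\Delta .$$
Here $|\langle f_L,\Delta\rangle_C|\le\|f_L\|_\infty\|J\|_1=O(L^{-1/2})$. The integral of $\Delta$ over $[L,L+\sqrt L]$ tends to $-r(1-\Gamma)$, so $\|\Delta\|_2$ is at least a constant times $L^{-1/4}$. By (3.1), $\|g-f_L\|_2\to0$.

Lemma 5 with $W=\operatorname{span}\{\phi,g\}$ now gives a basis of any order $P\ge3$ with $g\in V$ and $\phi_*=\phi$.

The map $g\mapsto k_{g,\phi}$ is bounded on $L^2$ uniformly in $L$, so limits can be computed with $f_L$ in place of $g$. For fixed $\omega$,
$$A_0(\jmath\omega/L)\to1-\Gamma,\qquad1-\bar\phi(\jmath\omega/L)\to(1-\Gamma)(1-re^{-\jmath\omega}).$$
Rescaling the frequency in (3.3) and using dominated convergence gives
$$\frac{\|k_{g,\phi}\|_2^2}{\|\zeta\star g\|_2^2}\to\frac1{\|f\|_2^2}\int_0^\infty\big[f(t)-rf(t+1)-rf(1-t)\big]^2dt.$$
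The bracket equals $(1-r)^2$ on $(0,1)$, and $(1-r)(1-r^2)r^{j-1}$ on $(j,j+1)$. The integral is therefore
$$(1-r)^4+(1-r)^2(1-r^2)=2(1-r)^3.$$
Since $\|f\|_2\ge1$, (5.1) gives $\nu_P(d)\le2c_1(1-r)^3$. Let $r\uparrow d$. $\square$

*Proof of Theorem 3(a).* Fix $n=2P-2$ and $\eta\in(0,1)$, and put $z=n\rho$. Constants in $O(\cdot)$ may depend on $P$, $\eta$ and the process, but not on $\rho$ or on $\beta\in I$.

**[Stage 1] A positive kernel with mass slightly above one.** Define
$$p(t)=\beta\phi_0(t)+\gamma\,\frac z\eta e^{-zt/\eta},\qquad\gamma=(1+\eta)(1-\beta\bar\phi_0(z))>0.$$
Then $\bar p(z)=1$, and the excess mass is
$$\sigma:=\bar p(0)-1=\beta(\Gamma-\bar\phi_0(z))+\eta(1-\beta\bar\phi_0(z))\in(0,2).$$
For $t\ge0$, let $F(t)=\int_0^\infty e^{-zu}p(t+u)\,du$. Then $0\le F\in\mathcal K$, and Fubini's theorem gives
$$\bar F(s)=\frac{1-\bar p(s)}{s-z},\qquad\|F\|_1=\frac\sigma z,\qquad\int tF\le\frac1z\int tp=O(\rho^{-2}).$$

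**[Stage 2] Quadrature kernels.** Let $w(t)=t^{n-1}e^{-t}/(n-1)!$ and $v=s/\rho$. For $j=0,\dots,P-2$, define
$$g_j=F\star[\rho^2w^{(2j)}(\rho\,\cdot)],\qquad\text{so that}\qquad\bar g_j(s)=\rho\bar F(s)\frac{v^{2j}}{(1+v)^n}.$$
These kernels are linearly independent and continuous, and they vanish at zero. Young's inequality and Stage 1 give
$$\|g_j\|_1\le\frac\sigma n\|w^{(2j)}\|_1,\qquad\|g_j\|_\infty=O(\rho),\qquad\int t|g_j|=O(\rho^{-1}).\tag{B.1}$$

The coefficient of $v^n$ in $(v-n)(1+v)^n$ is zero. Hence
$$(v-n)(1+v)^n=r(v)-\sum_{j=0}^{P-2}e_jv^{2j},$$
where $r$ is an odd polynomial with $r'(0)=1-n^2$, and the $e_j$ depend only on $P$. Set $\phi=p-\sum_je_jg_j$. Since $1-\bar p=\rho\bar F\,(v-n)$,
$$1-\bar\phi(s)=\rho\bar F(s)\frac{r(v)}{(1+v)^n}.\tag{B.2}$$
On the imaginary axis, $v^{2j}$ is real and $r(v)$ is purely imaginary. Every $g_j$ is therefore a quadrature kernel for $\phi$. Also $\bar\phi(0)=1$.

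**[Stage 3] Normal equations.** By (B.1), $\phi-\beta\phi_0$ is $O(1)$ in $L^1$ and $O(\rho)$ in $L^\infty$, so it tends to zero in $L^2$. It is affine in $\beta$. Choose $\beta=\beta_\rho$ by Lemma 4, and let
$$V=\operatorname{span}\{\phi,g_0,\dots,g_{P-2}\}=\operatorname{span}\{p,g_0,\dots,g_{P-2}\}.$$
Since $g_j(0)=0$, Lemma 3 gives $\langle g_j,\phi\rangle=0$ and $\langle g_j,\phi_0-\phi\rangle_C=0$. Thus $\dim V=P$, and (3.2) holds with $\phi_*=\phi$.

**[Stage 4] A nonnegative basis.** Fix $\rho$. In this stage only, constants $K$ may depend on it. Each $w^{(2j)}$ is $e^{-t}$ times a polynomial of degree $n-1$, so
$$|w^{(2j)}(\rho t)|\le K\big(w(\rho t)+\mathbf 1_{[0,1]}(t)\big).$$
The definition of $F$ gives $F(t)\le e^zF(t-1)$ for $t\ge1$. For $t\ge2$, it follows that
$$\int_0^1F(t-u)\,du\le e^z\int_1^2F(t-u)\,du\le Kg_0(t).$$
Hence $|g_j|\le Kg_0$ on $[2,\infty)$. On $[0,2]$, each $g_j$ is bounded and $p$ is bounded away from zero. So $|g_j|\le K(p+g_0)$ everywhere, for a large enough $K$. The functions
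$$p,\qquad g_0,\qquad g_j+K(p+g_0)\quad(1\le j\le P-2)$$
are nonnegative and span $V$. After normalization they satisfy A2.

**[Stage 5] Rank and error.** We have $\dim\mathcal Q=P-1$ and $\Gamma_*=1$, so Theorem 1 gives rank one. As $\rho\to0$, we have $\beta\to1$, $\gamma\to(1+\eta)(1-\Gamma)$ and $\sigma\to\eta(1-\Gamma)$. Therefore $\|\Delta\phi\|_2+\|\Delta\phi\|_\infty\to0$, and
$$\limsup_{\rho\to0}\|\Delta\phi\|_1\le(1-\Gamma)\Big(1+\eta+\frac\eta n\sum_j|e_j|\,\|w^{(2j)}\|_1\Big).$$
Choose first $\eta$ and then $\rho$ small. $\square$

*Proof of Theorem 3(b).* Keep $n=2P-2\ge4$, $w$ and $v=s/\rho$. Put $\tau=(1-\Gamma)/(1-\beta\Gamma)$, and define $f_\tau\in\mathcal K$ by $\bar f_\tau(v)=1-(v^n+\tau)/(1+v)^n$. Let
$$\phi=\beta\phi_0+(\delta-\beta\phi_0)\star[\rho f_\tau(\rho\,\cdot)].$$
Then
$$1-\bar\phi(s)=(1-\beta\bar\phi_0(s))\frac{v^n+\tau}{(1+v)^n},\qquad\bar\phi(0)=\Gamma.$$
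The term $\phi-\beta\phi_0$ is $O(1)$ in $L^1$ and $O(\rho)$ in $L^\infty$. Choose $\beta$ by Lemma 4. Then $\tau\to1$, and $\Delta=\phi_0-\phi$ tends to zero in $L^2$ and in $L^\infty$.

For $j=1,\dots,P-2$, let $g_j=(\delta-\beta\phi_0)\star[\rho w^{(2j-1)}(\rho\,\cdot)]$. Its LT is $(1-\beta\bar\phi_0)v^{2j-1}/(1+v)^n$, so these are independent quadrature kernels for $\phi$. They are continuous and vanish at zero, because $2j-1\le n-3$. By Lemma 3(c), the space $W=\operatorname{span}\{\phi,g_1,\dots,g_{P-2}\}$ satisfies the orthogonality condition of Lemma 5.

It remains to check the signs of $J=C\star\Delta$. Since $\bar\Delta(0)=0$, we have $\int_{\mathbb R}J=0$. Also
$$\int_{-\infty}^0|J|\le\|\Delta\|_\infty\int_0^\infty tC_{reg}(t)\,dt\to0.$$
On the other hand,
$$\|J\|_1\ge\tfrac14\Lambda|\bar\Delta(\jmath\rho)|\to\tfrac14\Lambda(1-\Gamma)|\bar f_1(\jmath)|,$$
and $|\bar f_1(\jmath)|\ge1-2^{1-n/2}\ge\frac12$. Thus $\int_0^\infty J\to0$, while $\int_0^\infty|J|$ stays bounded away from zero. So $J$ takes both signs on $(0,\infty)$ for small $\rho$.

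Lemma 5 gives a basis of order $P$ with $\phi_*=\phi$ and $\dim\mathcal Q\ge P-2$. Here $\Gamma_*=\Gamma$ and $c_*=\Lambda(1-\Gamma)=c_0$. Theorem 1(a,b) shows that the rank is exactly three. $\square$

## Appendix C. Proofs for Section 6

*Completion of the proof of Theorem 4.* Let $u_i\ge0$ be the ages of the events at time zero. Then
$$D_y=\sum_ib_1(u_i)+\sum_{i,j}b_2(u_i,u_j),$$
where
$$\begin{aligned}b_1(u)&=\int_u^\infty(y_0\phi_*+c_*g)\,dt,\\ b_2(u,v)&=\frac12\int_0^\infty[g(t+u)\phi_*(t+v)+g(t+v)\phi_*(t+u)]\,dt.\end{aligned}$$
Both functions are bounded and continuous. Moreover, $\sup_u|b_2(u,v)|$ is at most a constant times $\int_v^\infty(|g|+|\phi_*|)$, which is almost surely summable over the ages.

Suppose first that $g\ne0$. Then $\phi_*\ne0$, since $g=g\diamond\phi_*$. If $b_2$ vanished identically, differentiation along diagonals would give $g(u)\phi_*(v)+g(v)\phi_*(u)=0$ a.e. Integrating against $g(u)\phi_*(v)$ would give $\|g\|_2^2\|\phi_*\|_2^2+\langle g,\phi_*\rangle^2=0$, which is impossible. Hence there is a set $\{v_i\}$ of one or two ages with $\sum_{i,j}b_2(v_i,v_j)\ne0$. Choose short disjoint intervals at these ages. If each holds $m$ events, their contribution to the double sum has modulus at least a fixed multiple of $m^2$.

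If $g=0$, then $y_0\ne0$, $\Gamma_*=1$, $b_2=0$ and $b_1(0)=y_0$. Choose one short interval at age zero. Then $m$ events in it contribute at least a fixed multiple of $m$ in modulus.

The clusters consisting of a single event form a Poisson process of rate $c_0e^{-\Gamma}$. Its restriction to the chosen intervals is independent of all the remaining events. For large $m$, it puts exactly $m$ events in each interval with probability at least $e^{-Km\log m}$, for some constant $K$.

With probability at least one half, the remaining events contribute a bounded amount by themselves and at most $O(m)$ through cross terms. There are no cross terms when $g=0$. In both cases, there are $b,K'>0$ with
$$\Pr[|D_y|\ge bm]\ge e^{-K'm\log m}\quad\text{for all large }m.$$
A bound of this form survives the addition of an independent random variable. No constant or Gaussian variable satisfies it. $\square$

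*Proof of Theorem 5.* Use the construction of Theorem 3(a) with $\eta$ fixed. Take $g=g_0=x^\top q$. For each $\rho$ we first let $T\to\infty$. All order symbols below refer to the subsequent limit $\rho\to0$.

**[Stage 1] Reduction to one direction.** Test the definition of $\mathcal E_T$ with the vector $R_Tx$. If $\alpha_*\in\mathcal E_T$, then
$$\big(Tx^\top R_T(\hat\alpha-\alpha_*)\big)^2\le\varkappa\,T\,x^\top\Sigma[\hat\phi]x.\tag{C.1}$$
The block form of $G_T$ gives $Tx^\top R_T(\hat\alpha-\alpha_*)=[x^\top,-x^\top\hat\chi_T]\,S_T(\theta_*)$. Both $(x,0)$ and $(0,1)$ lie in $\ker\Omega$, and $c_*=0$. By (6.1), this quantity converges in distribution to
$$D=\int_0^\infty\big(g^-(t)-\Lambda\bar g(0)\big)\phi_*^-(t)\,dt .$$

Since $k_{g,\phi_*}=0$, we have $k_{g,\hat\phi}=-(\zeta\star g)\diamond(\zeta\star(\hat\phi-\phi_*))$. By Lemma 1(b) and (B.1), the right side of (C.1) is at most $KT\|\hat\phi-\phi_*\|_2^2$, with $K$ independent of $\rho$. Put $Z_\phi=Z_\alpha^\top q$. For every $B>0$, the portmanteau theorem gives
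$$\limsup_{T\to\infty}\Pr[\alpha_*\in\mathcal E_T]\le\Pr[|D|\le B]+\Pr[K\|Z_\phi\|_2^2\ge B^2].\tag{C.2}$$

**[Stage 2] $\|Z_\phi\|_2$ stays bounded in probability.** The vector $R_*Z_\alpha$ has covariance $\Sigma_*$. Hence, almost surely, $\langle f,Z_\phi\rangle_C=0$ for all $f\in\mathcal Q$. Also $\Xi=\langle\phi_*,Z_\phi\rangle_C$ is centred, with variance at most $c_1\Lambda\|k_{\phi_*,\phi_*}\|_2^2=O(1)$.

Write $Z_\phi=t\phi_*+f$ with $f\in\mathcal Q$. By (4.1), $|t|\le\|Z_\phi\|_2/\|\phi_*\|_2$. Therefore
$$\tfrac14\Lambda\|Z_\phi\|_2^2\le\|Z_\phi\|_C^2=t\,\Xi\le|\Xi|\,\frac{\|Z_\phi\|_2}{\|\phi_*\|_2}.$$
Since $\|\phi_*\|_2\to\|\phi_0\|_2>0$, we obtain $\|Z_\phi\|_2=O_p(1)$.

**[Stage 3] $D$ diverges.** Put $U(t)=\int_0^tg$ and $\Phi(t)=\int_t^\infty\phi_*$. Let $X=g^--\mathrm Eg^-$ and $Y=\phi_*^--\mathrm E\phi_*^-$. With all integrals over $(0,\infty)$,
$$D=-\Lambda^2\int U\Phi+\Lambda\int X\Phi-\Lambda\int UY+\int XY.\tag{C.3}$$

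To evaluate the first term, multiply $g=g\diamond\phi_*$ by $u$ and integrate:
$$\int ug(u)\,du=\iint|u-v|\,g(u)\phi_*(v)\,du\,dv.$$
Substituting $|u-v|=2(v-u)_++u-v$ and using $\Gamma_*=1$ gives
$$\int U\Phi=\iint(v-u)_+\,g(u)\phi_*(v)\,du\,dv=\tfrac12\bar g(0)\int v\phi_*(v)\,dv.$$
Here $\bar g(0)=\sigma/n$, and (B.2) gives $\int v\phi_*(v)\,dv=A_*'(0)=(1-n^2)\sigma/(n\rho)$. The first term of (C.3) is thus
$$\frac{\Lambda^2(n^2-1)\sigma^2}{2n^2\rho},\qquad\text{with }\sigma\to\eta(1-\Gamma)>0.$$

For $f=g$ and $f=\phi_*$, the construction gives $\|f\|_1=O(1)$ and $\int t|f|=O(\rho^{-1})$. Hence
$$\int_0^\infty\Big(\int_u^\infty|f|\Big)^2du\le\|f\|_1\int t|f|=O(\rho^{-1}).$$
The integrals $\int X\Phi$ and $\int UY$ are centred linear functionals of $N$. Their weights at age $u$ are bounded by $\|\phi_*\|_1\int_u^\infty|g|$ and $\|g\|_1\int_u^\infty|\phi_*|$, respectively. By (3.1), both are $O_p(\rho^{-1/2})$.

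Finally, (3.1) and (B.1) give
$$\int\mathrm EX^2=O\Big(\int tg^2\Big)=O(1),\qquad\int\mathrm EY^2=O\Big(\int t\phi_*^2\Big)=O(\rho^{-1}).$$
So $\int XY=O_p(\rho^{-1/2})$ by the Cauchy–Schwarz inequality. It follows that $D\to\infty$ in probability.

In (C.2), choose $B$ so that the second term is below $\varepsilon/2$ for all small $\rho$. Then choose $\rho$ small enough that the first term is below $\varepsilon/2$ and the error bounds of Theorem 3(a) hold. $\square$

## References

[1] A. G. Hawkes. Spectra of some self-exciting and mutually exciting point processes. *Biometrika*, 58, 1971.

[2] Y. Ogata and H. Akaike. On linear intensity models for mixed doubly stochastic Poisson and self-exciting point processes. *J. R. Stat. Soc. B*, 44, 1982.

[3] P. Reynaud-Bouret and S. Schbath. Adaptive estimation for Hawkes processes; application to genome analysis. *Ann. Statist.*, 38, 2010.

[4] N. R. Hansen, P. Reynaud-Bouret and V. Rivoirard. Lasso and probabilistic inequalities for multivariate point processes. *Bernoulli*, 21, 2015.

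[5] X. Rong and G. N. Nair. Hawkes identification with a prescribed causal basis: closed-form estimators and asymptotics. arXiv:2602.20795, 2026.

[6] L. Davis and C. Kresin. Optimal estimating equations for compact-memory Hawkes processes. arXiv:2606.22730, 2026.

[7] B. Poignard and Y. Potiron. Parametric estimation of Hawkes processes based on ordinary least squares. arXiv:2609.03696, 2026.

[8] H. White. Maximum likelihood estimation of misspecified models. *Econometrica*, 50, 1982.

[9] C. A. Sims, J. H. Stock and M. W. Watson. Inference in linear time series models with some unit roots. *Econometrica*, 58, 1990.

[10] Q. H. Vuong. Likelihood ratio tests for model selection and non-nested hypotheses. *Econometrica*, 57, 1989.

[11] D. W. K. Andrews. Asymptotic results for generalized Wald tests. *Econometric Theory*, 3, 1987.

[12] M. Drton and H. Xiao. Wald tests of singular hypotheses. *Bernoulli*, 22, 2016.

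[13] M. I. Gordin. The central limit theorem for stationary processes. *Dokl. Akad. Nauk SSSR*, 188, 1969.

[14] G. Wilson. Factorization of the covariance generating function of a pure moving average process. *SIAM J. Numer. Anal.*, 6, 1969.

[15] D. N. Clark. One dimensional perturbations of restricted shifts. *J. Analyse Math.*, 25, 1972.

[16] A. G. Hawkes and D. Oakes. A cluster process representation of a self-exciting process. *J. Appl. Probab.*, 11, 1974.

[17] D. J. Daley and D. Vere-Jones. *An Introduction to the Theory of Point Processes, Volume II*. Springer, 2nd edition, 2008.

[18] P. Billingsley. The Lindeberg–Lévy theorem for martingales. *Proc. Amer. Math. Soc.*, 12, 1961.

[19] G. K. Eagleson. Some simple conditions for limit theorems to be mixing. *Theory Probab. Appl.*, 21, 1976.
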